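# Robust LLM Inference Scheduling with a Limited Number of Cancellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what each cancellation is worth to an LLM inference scheduler that knows only an interval $[\ell,u]$ containing the output lengths. Chen, Ye and Zhou (2025) analyze one policy that never cancels a request and another that cancels without limit. We allow $k$ cancellations per request and determine the best competitive ratio for total latency, up to absolute constants, for every $k$, every interval and every prompt size.

Let $\alpha=\ell/u$ and $r=\alpha^{-1/(k+1)}$. For short prompts, which are the worst case, the best deterministic ratio is $\Theta(r\sqrt{1+\ln r})$. The best randomized ratio, with large memory and a large backlog, is $\Theta(\gamma/\min\{k+1,1+\ln\gamma\}^2)$, where $\gamma^{k+1}=\alpha^{-1}\sqrt{1+\ln\alpha^{-1}}$. Thus a single cancellation roughly takes the square root of the ratio, and $\Theta(\log\alpha^{-1})$ attempts per request are necessary and sufficient for a constant ratio. The case $k=0$ shows that the conservative algorithm $\mathcal A_{\max}$ has ratio $\Theta(\alpha^{-1}\sqrt{1+\ln\alpha^{-1}})$ and is order-optimal among cancellation-free policies. This improves its known upper bound and corrects its stated lower bound.

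## 1. Introduction

A large language model (LLM) produces a response one token at a time, and each token adds an entry to the key-value (KV) cache. The output length therefore determines both how long a request runs and how much memory it eventually needs. The scheduler must admit requests before it knows that length.

Chen, Ye and Zhou (2025) assume that a predictor places every output length in $[\ell,u]$, and they study two responses to the remaining uncertainty.

1. *Reserve for the worst case.* Algorithm $\mathcal A_{\max}$ plans for length $u$ and never cancels. They state that its competitive ratio lies between order $\alpha^{-3/2}$ and order $\alpha^{-2}$, where $\alpha=\ell/u$.
2. *Admit optimistically and cancel.* Algorithm $\mathcal A_{\min}$ plans for length $\ell$ and discards running requests when memory runs out. They state a logarithmic ratio. Feng et al. (2026a) later obtained a constant ratio by restarting a request up to logarithmically many times.

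A cancellation destroys a partly generated response, so an operator may want to promise that no request is cancelled more than once or twice. This raises a question: **what is the best competitive ratio when each request may be cancelled at most $k$ times?** Here both ends of the prediction interval matter. The lower end tells the scheduler when a cancellation first becomes informative. The upper end tells it how much room to keep for a request that can no longer be cancelled.

### 1.1. Main Contribution

The formulas below are for prompt size $s\le\ell$. The theorems cover every $s$.

**The Order of $\mathcal A_{\max}$.** Section 3 shows that its ratio is $\Theta(\alpha^{-1}\sqrt{1+\ln\alpha^{-1}})$. No cancellation-free policy, even a randomized one, is better by more than a constant factor. The hard instances spread the output lengths over all scales between $\ell$ and $u$.

**The Deterministic Trade-off.** Section 4 shows that the best deterministic ratio is $\Theta(r\sqrt{1+\ln r})$, where $r=\alpha^{-1/(k+1)}$. The constants do not depend on $k$, and both bounds hold for every memory size. The upper bound extends to individual, overlapping prediction intervals.

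**The Randomized Trade-off.** Section 5 gives the corresponding result for randomized policies. For fixed $k$ and $\alpha\to0$, the best ratio is
$$\Theta\Big((k+1)^{-2}\big(\alpha^{-1}\sqrt{\ln\alpha^{-1}}\big)^{1/(k+1)}\Big).$$
Randomization therefore gains only a constant factor when $k=0$, but an unbounded factor for each fixed $k\ge1$. The lower bound holds for every memory size. The upper bound assumes that memory is sufficiently large and the number of requests tends to infinity.

### 1.2. Other Related Work

**Scheduling under KV Cache Constraints.** The model originates with Jaillet et al. (2025). With unknown lengths and unrestricted cancellations, Feng et al. (2026a) prove a ratio of $61.92$, or $32$ with large memory. Feng et al. (2026b) obtain a constant for unequal prompts. Bao (2026) proves a lower bound of $2$ and disputes the optimality claim made for $\mathcal A_{\min}$. We borrow the memory-time area bound and the idea of staggered starts from Feng et al. (2026a). Dong and Cao (2026) also control memory through the admission rate. To our knowledge, the best ratio under a per-request cancellation limit has not been studied in this model.

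**Non-Clairvoyant Scheduling with Few Interruptions.** Geometrically increasing time limits go back to Motwani et al. (1994), and Edmonds et al. (2003) classify schedulers by their number of preemptions. Blue et al. (2026) and Bridges (2026) combine predictions with limited or costly preemption. For classical preemption, logarithmically many interruptions are known to be necessary for a constant ratio (see Blue et al. 2026).

The closest algorithmic precedent is Jäger et al. (2025). They analyze single-machine restart strategies with growth factor $b$ and obtain a deterministic ratio of order $\sqrt b$ for $b\ge2$. Our deterministic algorithm follows the same pattern, with limits adapted to growing memory. They also use a random offset, and independent random thresholds for different jobs appear in Kalyanasundaram and Pruhs (2003). Our contribution is the tight trade-off, including lower bounds against all adaptive policies.

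## 2. Problem Settings

There are $n$ requests, all present at time $0$. Each has prompt size $s\ge0$ and an unknown output length $o_i\in\{\ell,\dots,u\}$, where $\ell\ge1$. The cache size is $M\ge s+u$. The integers $n,s,\ell,u,M$ are known.

**Attempts and Memory.** Time consists of steps $1,2,\dots$. An *attempt* of a request runs in consecutive steps. In its $a$-th step it has *age* $a$, generates one token and occupies $s+a$ units of memory. Total occupancy may not exceed $M$. Request $i$ finishes when an attempt reaches age $o_i$, and only then is $o_i$ revealed.

**Cancellation Budget.** Before each step the scheduler may cancel attempts and start new ones. A cancelled request loses its progress and keeps its length. A *deterministic $k$-cancellation policy* respects the memory limit, finishes all requests and cancels no request more than $k$ times, on every instance. A *randomized* one is a distribution over deterministic ones.

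**Evaluation Metric.** Let $L_i$ be the step in which request $i$ finishes. The total end-to-end latency of a policy $\pi$ is $\mathrm{TEL}(\mathbf o;\pi)=\sum_iL_i$.

**Measuring Uncertainty.** Put $A(x)=x(s+x)$. In its first $x$ steps an attempt uses between $A(x)/2$ and $A(x)$ units of memory-time. For real $0<x\le y$ define
$$\rho(x,y)=\sqrt{\frac{A(y)}{A(x)}},\qquad \Lambda(x,y)=1+\ln\frac{s+y}{s+x},\qquad \Phi(x,y)=\rho(x,y)\sqrt{\Lambda(x,y)}.$$
The function $\Phi$ is continuous, strictly decreasing in $x$ and strictly increasing in $y$, with $\Phi(x,x)=1$. We often use
$$\frac{s+y}{s+x}\le\rho\le\frac yx,\qquad \Phi^{2/3}\le\rho\le\Phi.\tag{1}$$
The second pair follows from $1\le\Lambda\le1+\ln\rho\le\rho$.

## 3. Benchmark Algorithms

### 3.1. Hindsight Benchmark and Competitive Ratio

Let $\mathrm{OPT}(\mathbf o)$ be the least total latency achievable when $\mathbf o$ is known.

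**Definition 1 (Competitive Ratio).**
$$\mathrm{CR}(\pi)=\sup_n\max_{\mathbf o}\frac{\mathbb E[\mathrm{TEL}(\mathbf o;\pi)]}{\mathrm{OPT}(\mathbf o)},\qquad \mathrm{CR}^\infty(\pi)=\limsup_{n\to\infty}\max_{\mathbf o}\frac{\mathbb E[\mathrm{TEL}(\mathbf o;\pi)]}{\mathrm{OPT}(\mathbf o)}.$$

Clearly $1\le\mathrm{CR}^\infty\le\mathrm{CR}$. Chen et al. compare with a hindsight shortest-first schedule. Its latency is at least $\mathrm{OPT}$, so our upper bounds also hold against their benchmark.

Let $N(z)=|\{i:o_i\ge z\}|$ and
$$Q=\sum_{i,j}A(\min\{o_i,o_j\})=\int_0^\infty(s+2z)N(z)^2\,dz=\sum_{z\ge1}\big(A(z)-A(z-1)\big)N(z)^2.\tag{2}$$

**Lemma 1.** $\max\{Q/(4M),\ \sum_io_i\}\le\mathrm{OPT}(\mathbf o)\le2Q/M+\sum_io_i$.

Estimates of this kind are standard (Feng et al. 2026a,b, Kong et al. 2026). Appendix EC.1 gives a proof for completeness.

### 3.2. Conservative Benchmark Algorithm

A *pass with cap $y$* on a set $P$ of requests, where $1\le y\le M-s$, works as follows. It divides the memory into $c=\lfloor M/(s+y)\rfloor$ slots and gives each request of $P$ one attempt, filling each slot as soon as it becomes free. An attempt still unfinished at age $\lfloor y\rfloor$ is cancelled. All slots are busy while any request awaits its attempt. Hence every request starts after at most
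$$W=\frac1c\sum_{i\in P}\min\{o_i,y\}$$
steps, and the pass lasts at most $W+y$ steps.

**Lemma 2 (Cost of a Pass).** *Suppose every request of $P$ has length at least $x$, where $0<x\le y$. Let $N_P(z)=|\{i\in P:o_i\ge z\}|$, and define $b,q\ge0$ by*
$$b^2=N(x)^2A(x),\qquad q^2=\int_x^y(s+2z)N_P(z)^2\,dz.$$
*Then*
$$N(x)\,W\le\frac{2\Phi(x,y)}M(b^2+bq)\le\frac{5\Phi(x,y)\,Q}{2M}.$$

*Proof.* Put $\lambda=\Lambda(x,y)-1$. Since $\int_x^y dz/(s+2z)\le\lambda$, the Cauchy–Schwarz inequality gives
$$cW=|P|x+\int_x^yN_P(z)\,dz\le N(x)x+q\sqrt\lambda.$$
Using $c\ge M/(2(s+y))$, we obtain
$$\frac M2N(x)W\le b^2\,\frac{s+y}{s+x}+bq\,\rho(x,y)\sqrt{\lambda+\lambda s/y}.$$
Now $\lambda\le(y-x)/(s+x)$, so $\lambda s/y\le1$. Together with (1), this proves the first inequality. For the second, (2) gives $b^2+q^2\le Q$, and $bq\le b^2/4+q^2$. ∎

Algorithm $\mathcal A_{\max}$ admits a request whenever admission would be safe if all lengths were $u$. In particular, it runs at least $\lfloor M/(s+u)\rfloor$ requests while any request is waiting.

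**Theorem 1.** $\mathrm{CR}(\mathcal A_{\max})\le11\,\Phi(\ell,u)\le11\,\alpha^{-1}\sqrt{1+\ln\alpha^{-1}}$.

*Proof.* Each request waits at most the quantity $W$ of a pass with cap $u$ on all requests. Lemma 2 with $x=\ell$ gives $\mathrm{TEL}\le5\Phi(\ell,u)Q/(2M)+\sum_io_i$. Apply Lemma 1 and (1). ∎

The case $k=0$ of Theorem 6 gives a matching lower bound for every cancellation-free policy.

**Remark 1.** For small $\alpha$, Theorem 1 contradicts the lower bound $\alpha^{-1}(1+\alpha^{-1/2})/2$ in Theorem 2 of Chen et al. (2025). The discrepancy comes from the last equality of their proof. In their notation, the expression evaluated there satisfies
$$\frac u\ell\cdot\frac{(au+b\ell)(a+b)}{ua^2+2\ell ab+ub^2}\le\alpha^{-1}\frac{(a+b)^2}{a^2+b^2}\le2\alpha^{-1},$$
so it cannot equal the stated bound when $\alpha<1/9$.

## 4. Deterministic Scheduling with $k$ Cancellations

With $k+1$ attempts, the scheduler can split $[\ell,u]$ into $k+1$ ranges. Lemma 2 suggests making them equally expensive.

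**Definition 2.** Let $\Gamma_k\ge1$ be the unique number for which there are reals $\ell=x_0\le\dots\le x_{k+1}=u$ with $\Phi(x_j,x_{j+1})=\Gamma_k$ for all $j$.

To see that it exists, start from $x_0=\ell$ and solve $\Phi(x_j,x_{j+1})=g$ repeatedly. The resulting $x_{k+1}$ is continuous, strictly increasing and unbounded in $g$, and it equals $\ell$ at $g=1$.

**Proposition 1.** *Let $r=\alpha^{-1/(k+1)}$ and $\psi(t)=t\sqrt{1+\ln t}$. Then $\Gamma_k\le\psi(r)$, with equality when $s=0$. If $s\le\ell$, then $\Gamma_k\ge\psi(r)/2$. If $s\ge u$, then $\sqrt r\le\Gamma_k\le2\sqrt r$.*

**Example 1.** For $s=0$ and the interval $[1,1000]$, the values $\Gamma_0,\dots,\Gamma_3$ are about $2812$, $67$, $18$ and $9$.

> **Algorithm 1: $\mathcal A_{\rm cap}$.** Set $g=\max\{\Gamma_k,3\}$ and $x_0=\ell$. For $j=0,1,\dots$:
>
> 1. Let $y$ solve $\Phi(x_j,y)=g$, and put $x_{j+1}=\min\{y,u\}$.
> 2. Run a pass with cap $x_{j+1}$ on all unfinished requests.
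> 3. Stop if $x_{j+1}=u$.

Because $g\ge\Gamma_k$, there are at most $k+1$ passes, and the last one cancels nothing.

**Theorem 2.** $\mathcal A_{\rm cap}$ *is a $k$-cancellation policy with* $\mathrm{CR}(\mathcal A_{\rm cap})\le63\,\Gamma_k$.

Proposition 1 and Theorem 2 are proved in Appendix EC.2. A general policy could overbook memory, react to observed lengths and interleave first attempts with later ones. The next theorem shows that these options gain at most a constant factor. We make no effort to optimize constants.

### 4.1. Matching Lower Bound

**Theorem 3.** *For every $M\ge s+u$, every deterministic $k$-cancellation policy $\pi$ has $\mathrm{CR}^\infty(\pi)\ge10^{-9}\,\Gamma_k$.*

We need two lemmas, both proved in Appendix EC.2. The first limits how many long attempts can coexist. The second supplies a length profile that generates many tokens while adding little to $Q$.

**Lemma 3.** *Let $y$ be a positive integer. Among the attempts that run in a given step with age at most $y$, at most $4M/(s+y)$ reach age $y$.*

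**Lemma 4.** *For integers $1\le x<y$ and $z=1,\dots,y$, let*
$$f_{x,y}(z)=\frac1{\sqrt{A(y)}}+\frac1{(s+\max\{z,x+1\})\sqrt{\Lambda(x,y)}}.$$
*Then $f=f_{x,y}$ is nonincreasing, and*

- *(a) $f\le2/\sqrt{A(x)}$;*
- *(b) $\sum_{z=x+1}^y(A(z)-A(z-1))f(z)^2\le6$;*
- *(c) $(s+y)\sum_{z=1}^yf(z)\ge\tfrac12\Phi(x,y)\sqrt{A(x)}$.*

*Proof of Theorem 3.* The adversary offers the policy a choice at each cancellation count. If few attempts run together, the profile of Lemma 4 makes progress slow. If many run together, the adversary lengthens all of them and forces cancellations.

We may assume $\Gamma_k\ge1500$. Take the points $x_j$ of Definition 2 and put $T_j=\lfloor x_j\rfloor$ and $g=\Gamma_k/3$. By (1), $T_{j+1}\ge x_{j+1}/2\ge x_j$. Rounding reduces each of $\rho$ and $\Lambda$ by a factor of at most $2$. Therefore
$$\Phi(T_j,T_{j+1})\ge g,\qquad \rho_j:=\rho(T_j,T_{j+1})\ge g^{2/3}\ge60.$$
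Write $A_j=A(T_j)$ and $f_j=f_{T_j,T_{j+1}}$. Define
$$m_0=n,\qquad m_{j+1}=\lceil2m_j/\rho_j\rceil,\qquad B_j=m_j\sqrt{A_j},\qquad \tau_j=\Big\lfloor\frac{g\,m_jA_j}{256M}\Big\rfloor.$$
For all sufficiently large $n$ we have $n\ge uM$ and, for $0\le j\le k$,
$$3M\le m_{j+1}\le m_j/20,\qquad 2B_j\le B_{j+1}\le3B_j,\qquad \tau_j\ge\frac{g\,m_jA_j}{512M}.\tag{3}$$
The deadlines $\tau_j$ are nondecreasing. For $1\le z\le T_{j+1}$ put
$$\nu_j(z)=5m_{j+1}+B_jf_j(z)/8.$$
By Lemma 4(a) and (3), $\nu_j(z)\le m_j/2$. Let $y_j(i)$ be the largest element of $\{T_j\}\cup\{z\le T_{j+1}:i\le\nu_j(z)\}$.

**Part 1: Construct the adversary.** Each request carries a *label*, and it finishes when the age of its attempt equals its label. Requests also join *levels*, and membership is permanent. Level $j$ is *full* when it has $m_j$ members. Initially all requests belong to level $0$ and have label $\ell$. The first attempt of a request after it joins level $j$ is its *level-$j$ attempt*.

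After the policy makes its decisions for a step, and before that step runs, the adversary applies three rules in order.

1. If a level-$j$ attempt has just been cancelled and level $j+1$ is not full, its request joins level $j+1$.
2. When the $i$-th level-$j$ attempt starts, its label becomes $y_j(i)$.
3. If level $j+1$ is not full and more than $8M/(s+T_{j+1})$ unmarked level-$j$ attempts are about to run, all of them are *marked* as one group. Their labels become $T_{j+1}$.

Simultaneous events are handled one at a time in any order. Labels never decrease, and they change only for unfinished requests. So at every moment, the history equals that of $\pi$ on the instance given by the current labels. A member of level $j$ has been cancelled at least $j$ times. Hence level $k+1$ stays empty.

By Lemma 3, fewer than half of the attempts in a marked group finish. The others have been cancelled or are still running, and at most $M$ attempts run at once. Marking at level $j$ occurs only while fewer than $m_{j+1}$ level-$j$ attempts have been cancelled. Consequently, at all times,
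$$\#\{\text{marked level-}j\text{ attempts}\}\le2m_{j+1}+2M.\tag{4}$$

Let $j\le k$ be the smallest index for which level $j+1$ is not full after step $\tau_j$, and stop the game at that moment. Level $j$ is then full, by minimality of $j$ or because $j=0$.

Give each finished request its label as its length. Give each unfinished request the length $\max\{\ell,a+1\}$, where $a$ is the largest age it has reached. No length exceeds the corresponding label, and the history through step $\tau_j$ is unchanged. This defines the instance $\mathbf o$.

**Part 2: Bound the latency of $\pi$ from below.** We claim that at most $m_j/2$ level-$j$ attempts have started. Suppose more have. Call such an attempt *ordinary* if it has finished without being marked. Every other one is cancelled, marked or running. By (3) and (4), there are at most $3m_{j+1}+3M\le4m_{j+1}$ of those.

For each $z\le T_{j+1}$, the first $\lfloor\nu_j(z)\rfloor$ level-$j$ attempts received labels of at least $z$. So at least $\lfloor\nu_j(z)\rfloor-4m_{j+1}\ge B_jf_j(z)/8$ ordinary attempts reached age $z$. Summing over $z$ and using Lemma 4(c), the ordinary attempts generated at least
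$$\frac{g\,m_jA_j}{16(s+T_{j+1})}$$
tokens. By Rule 3 they generated at most $8M\tau_j/(s+T_{j+1})$ tokens, which is at most half as many. This contradiction proves the claim.

At least $m_j/2$ members of level $j$ are therefore unfinished after step $\tau_j$. By (3),
$$\mathrm{TEL}(\mathbf o;\pi)\ge\frac{m_j\tau_j}2\ge\frac{gB_j^2}{1024M}.\tag{5}$$

**Part 3: Bound the hindsight latency from above.** We estimate the last sum in (2). The terms with $z\le\ell$ contribute $B_0^2$.

Let $T_h<z\le T_{h+1}$. A request with label at least $z$ is a member of level $h+1$, has a marked level-$h$ attempt, or owns one of the first $\lfloor\nu_h(z)\rfloor$ level-$h$ attempts. Hence
$$N(z)\le9m_{h+1}+B_hf_h(z)/8.$$
By Lemma 4(b), this range contributes at most $162B_{h+1}^2+6B_h^2/32\le163B_{h+1}^2$. By (3), the terms with $z\le\ell$ and the ranges with $h\le\min\{j+1,k\}$ together contribute at most $163\cdot\frac43\cdot81\,B_j^2=17604\,B_j^2$.

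Any remaining term has $z>T_{j+2}$. A request of length at least $z$ then reached age $z-1$ by step $\tau_j$, so $N(z)\le2M\tau_j/A(z-1)$. Since $A(z)\le4A(z-1)$, these terms contribute at most
$$16(M\tau_j)^2\sum_{z>T_{j+2}}\Big(\frac1{A(z-1)}-\frac1{A(z)}\Big)\le\frac{16(M\tau_j)^2}{A_{j+2}}\le\frac{g^2B_j^2}{\rho_j^2\rho_{j+1}^2}\le B_j^2.$$

Thus $Q\le18000\,B_j^2$. Also $\sum_io_i\le nu\le B_j^2/M$. Lemma 1 gives $\mathrm{OPT}\le36001\,B_j^2/M$, and comparison with (5) proves the theorem. ∎

### 4.2. Heterogeneous Prediction Intervals

Now let each request have its own interval $[\ell_i,u_i]$, with $\ell_i/u_i\ge\alpha$ and $s+u_i\le M$. The intervals may overlap and may lie at very different scales.

Put $r=\alpha^{-1/(k+1)}$ and $d=\lfloor\log_2r\rfloor+1$. Assign request $i$ to the rounds $\lceil\log_2\ell_i\rceil+jd$ for $j=1,\dots,k+1$. Round $h$ is a pass with cap $\min\{2^h,M-s\}$ on the unfinished requests assigned to it. Rounds run in increasing order.

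**Theorem 4.** *This is a deterministic $k$-cancellation policy with competitive ratio $O(r\sqrt{1+\ln r})$, where the constant is absolute.*

The proof is in Appendix EC.2. The guarantee depends only on the accuracy of the individual predictions, and not on the overall spread of lengths. Identical intervals are a special case, so Theorem 3 and Proposition 1 show that its dependence on $\alpha$ and $k$ is optimal.

## 5. Extensions: Randomized Scheduling with $k$ Cancellations

Define
$$\gamma=\Phi(\ell,u)^{1/(k+1)},\qquad w=\min\{k+1,\ 1+\ln\gamma\},\qquad \Delta_k=\gamma/w^2.$$
Note that $\Delta_0=\Phi(\ell,u)$ and $\Delta_k\ge\gamma/(1+\ln\gamma)^2\ge e/4$.

### 5.1. Random Start Times and Random Caps

Randomization helps in two ways. Random start times keep the total memory use close to its mean, so only the last attempt needs a worst-case reservation. Independent random caps give each round only a fraction of the requests. This reduces both the length of the round and the number of short requests that wait for it.

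> **Algorithm 2: $\mathcal A_{\rm shift}$.** Put $d=\lceil\log_2\gamma\rceil+3$ and $v=\lceil w\rceil$. For $h\ge0$, define $x_h>0$ by $A(x_h)=4^hA(\ell)$.
>
> 1. *Sample.* Draw $\lceil\sqrt n\rceil$ requests uniformly with replacement and finish them one at a time. Let $\hat\mu_h$ be the sample mean of $A(\min\{o_i,x_h\})$.
> 2. *Assign rounds.* Each remaining request independently draws $\theta_i$ uniformly from $\{0,\dots,v-1\}$. It is assigned to the rounds $jd-\theta_i$ for $j=1,\dots,k$.
> 3. *Run rounds $h=1,\dots,kd$.* Round $h$ lasts $D_h+u$ steps, where $D_h=\lceil8n\hat\mu_h/(vM)\rceil$. Each assigned request independently draws one of the first $D_h$ steps uniformly. Unless it is finished or deferred, it starts in that step, and it is cancelled if still unfinished at age $\lfloor x_h\rfloor$. If the attempts due to run in a step would exceed $M$, all of them are dropped and their requests are *deferred*.
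> 4. *Finish.* Run a pass with cap $u$ on the unfinished requests that are not deferred, and then another on the deferred requests.

A request makes at most $k$ attempts in Step 3 and is never cancelled elsewhere. So the budget is respected for every outcome of the random choices.

**Theorem 5.** *There is $M_0=M_0(s,\ell,u,k)$ such that $\mathrm{CR}^\infty(\mathcal A_{\rm shift})\le50000\,\Delta_k$ for all $M\ge M_0$.*

The proof is in Appendix EC.3.

### 5.2. Matching Lower Bound

**Theorem 6.** *For every $M\ge s+u$, every randomized $k$-cancellation policy $\pi$ has $\mathrm{CR}^\infty(\pi)\ge\Delta_k/8192$.*

The proof uses more length thresholds than a request has cancellations. The following lemma, proved in Appendix EC.3, provides them.

**Lemma 5.** *Suppose $\gamma\ge16$. There are a real $\beta\ge\gamma/4$, an integer $H$ with $(H-k)/H\ge1/(2w)$, and integers $\ell=T_0<\dots<T_{H-1}<u$ such that*
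$$\rho(T_h,T_{h+1})\ge\beta/2\quad(0\le h\le H-2),\qquad \Phi(T_{H-1},u)\ge\beta.$$

*Proof of Theorem 6.* We may assume $\gamma\ge16$. By averaging over the policy's random choices, it suffices to find one distribution of instances on which $\mathbb E[\mathrm{TEL}]/\mathbb E[\mathrm{OPT}]$ is large for every deterministic $k$-cancellation policy.

**Part 1: Choose the distribution.** Apply Lemma 5, and write $A_h=A(T_h)$, $T=T_{H-1}$ and $f=f_{T,u}$. Draw the lengths independently, with tail $p(z)=\mathbb P(o\ge z)$ given by
$$p(z)=\begin{cases}1,&z\le\ell,\\ \sqrt{A_0/A_h},&T_{h-1}<z\le T_h,\quad1\le h\le H-1,\\ \sqrt{A_0}\,f(z)/4,&T<z\le u,\end{cases}$$
and $p(z)=0$ for $z>u$. Since $\beta\ge4$, Lemma 4(a) shows that $p$ is nonincreasing and that
$$\mathbb P(o=T_h)\ge\tfrac12\sqrt{A_0/A_h}\qquad(0\le h\le H-1).\tag{6}$$
By (2) and Lemma 4(b), $\mathbb E[Q]\le n^2A_0(H+6/16)+nA(u)$. Lemma 1 then gives
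$$\mathbb E[\mathrm{OPT}]\le4Hn^2A_0/M+O(n).\tag{7}$$

**Part 2: Follow one long request.** Fix a deterministic policy. The *probe run* for request $i$ is the run in which $o_i$ is replaced by $u$. Let $\sigma_i(z)$ be the step in which $i$ first reaches age $z$ in that run. The probe run does not depend on $o_i$, and it agrees with the true run through step $\sigma_i(o_i)$. In particular, $L_i=\sigma_i(o_i)$.

Choose $i$ uniformly at random and drop the index. Define the following events in the probe run.

- For $h\le H-2$, let $E_h$ be the event that the same attempt first reaches both $T_h$ and $T_{h+1}$.
- Let $E_{H-1}$ be the event that $T$ is first reached by attempt number $k+1$.

Suppose exactly $J$ of $E_0,\dots,E_{H-2}$ occur. The attempt that first reaches $T$ then has number at least $H-J$. Its number is also at most $k+\mathbf 1_{E_{H-1}}$. Hence the probabilities $\eta_h=\mathbb P(E_h)$ satisfy
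$$\sum_{h=0}^{H-1}\eta_h\ge H-k.\tag{8}$$

**Part 3: Show that these events cannot occur early.** We claim that for all $h\le H-1$ and $t\ge0$,
$$\mathbb P\big(E_h,\ \sigma(T_h)+u\le t\big)\le t/\kappa_h,\qquad\text{where }\kappa_h=\frac{n\beta\sqrt{A_0A_h}}{32M}.\tag{9}$$

First let $h\le H-2$. The event in (9) implies $\sigma(T_{h+1})\le t$. In the true run, at most $2Mt/A_{h+1}$ requests reach age $T_{h+1}$ by time $t$. By independence, the expected number that do so is $n\,p(T_{h+1})\,\mathbb P(\sigma(T_{h+1})\le t)$. Since $p(T_{h+1})A_{h+1}=\sqrt{A_0A_{h+1}}\ge\beta\sqrt{A_0A_h}/2$, inequality (9) follows.

Now let $h=H-1$, and call attempt number $k+1$ of a request *final*. At most $4M/(s+u)$ final attempts run in any step. Indeed, raising their lengths to $u$ leaves the preceding history and the decisions for that step unchanged. They cannot be cancelled, so all of them reach age $u$, and Lemma 3 applies.

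If $o\ge T$ and the event in (9) occurs, the request generates $o$ tokens in a final attempt by time $t$ in the true run. By independence,
$$n\,\mathbb E[o\,\mathbf 1_{o\ge T}]\ \mathbb P\big(E_{H-1},\ \sigma(T)+u\le t\big)\le\frac{4Mt}{s+u}.$$
Parts (a) and (c) of Lemma 4 give
$$\mathbb E[o\,\mathbf 1_{o\ge T}]=\sum_{z=1}^up(\max\{z,T\})\ge\frac{\sqrt{A_0}}4\sum_{z=1}^uf(z)\ge\frac{\beta\sqrt{A_0A_{H-1}}}{8(s+u)}.$$
This completes the proof of (9).

Integrating (9), we get
$$\mathbb E[\sigma(T_h)]+u\ge\int_0^{\eta_h\kappa_h}(\eta_h-t/\kappa_h)\,dt=\eta_h^2\kappa_h/2.$$
Independence, (6), (8) and the Cauchy–Schwarz inequality now give
$$\mathbb E[\mathrm{TEL}]+nu\ge n\sum_h\mathbb P(o=T_h)\frac{\eta_h^2\kappa_h}2\ge\frac{n^2A_0\beta}{128M}\cdot\frac{(H-k)^2}H.$$
Divide by (7) and let $n\to\infty$. The limit is at least $\frac\beta{512}\big(\frac{H-k}H\big)^2\ge\frac\gamma{8192\,w^2}$. ∎

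**Corollary 1.** *For every prompt size, $\Theta(1+\log\alpha^{-1})$ attempts per request are necessary and sufficient for a constant competitive ratio, with or without randomization.*

*Proof.* If $k+1\ge\ln\alpha^{-1}$, then $\Gamma_k\le e\sqrt2$ by Proposition 1, and Theorem 2 applies. Conversely, by Theorem 6 a bounded ratio forces $\gamma/(1+\ln\gamma)^2$, and hence $\gamma$, to be bounded. Finally, $\gamma^{k+1}\ge\rho(\ell,u)\ge\alpha^{-1/2}$. ∎

A scheduler without predictions faces $\ell=1$ and $u=M-s$. The logarithmic number of restarts used by Feng et al. (2026a) is therefore unavoidable.

## 6. Conclusion

With $k$ cancellations per request, the best deterministic competitive ratio is $\Theta(\Gamma_k)$. With large memory and a large backlog, the best randomized ratio is $\Theta(\Delta_k)$. Up to logarithmic factors, both are the $(k+1)$-st root of the ratio of worst-case reservation. So $k$ cancellations achieve about as much as a predictor that narrows the ratio $u/\ell$ to its $(k+1)$-st root.

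The leading constants remain open, as does the randomized ratio for small backlogs or small memory. Our model also runs each attempt without interruption, and the trade-off may differ if a request can pause while keeping its cache.

# Proofs of Statements

## EC.1. Supplementary Materials for Section 3

*Proof of Lemma 1.* Clearly $L_i\ge o_i$. Number the requests in order of completion. Counting memory-time gives $ML_j\ge\frac12\sum_{i\le j}A(o_i)$. Since $\sum_j\sum_{i\le j}A(o_i)\ge Q/2$, the lower bound follows.

For the upper bound, number the requests by increasing length, and call $i$ *narrow* if $s+o_i\le M/2$. Reserve $s+o_i$ units for request $i$ throughout its run, which is $A(o_i)$ units of memory-time. Start the narrow requests in order, each as soon as its reservation fits. Until a narrow request $j$ starts, earlier requests reserve more than $M/2$ units in every step. So $j$ waits at most $\frac2M\sum_{i<j}A(o_i)$ steps.

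After all narrow requests finish, run the others one at a time in order. Each takes $o_i\le2A(o_i)/M$ steps. In both cases $L_j\le\frac2M\sum_{i\le j}A(o_i)+o_j$. Summing over $j$ proves the bound. ∎

## EC.2. Supplementary Materials for Section 4

*Proof of Proposition 1.* The $k+1$ ratios $x_{j+1}/x_j$ in Definition 2 have product $r^{k+1}$. So one of them is at most $r$ and one is at least $r$. It therefore suffices to bound $\Phi(x,y)$ in terms of $y/x$ for $\ell\le x\le y\le u$.

By (1), $\Phi(x,y)\le\psi(y/x)$, with equality when $s=0$. If $s\le\ell$, then $(s+y)/(s+x)\ge\max\{1,y/(2x)\}$, which gives $\Phi(x,y)\ge\psi(y/x)/2$. If $s\ge u$, then $1\le(s+y)/(s+x)\le2$, which gives $\sqrt{y/x}\le\Phi(x,y)\le2\sqrt{y/x}$. ∎

*Proof of Theorem 2.* Number the passes $0,\dots,J-1$. Every request in pass $j$ has length at least $x_j$. Let $W_j,b_j,q_j$ be the quantities of Lemma 2 for that pass, with $x=x_j$ and $y=x_{j+1}$.

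For $1\le j<J$, (1) gives $\rho(x_{j-1},x_j)\ge3^{2/3}>2$. Hence $A(x_j)\ge4A(x_{j-1})$ and $x_j\ge2x_{j-1}$. It follows that
$$b_0^2=\int_0^\ell(s+2z)N(z)^2dz,\qquad b_j^2\le\frac43\int_{x_{j-1}}^{x_j}(s+2z)N(z)^2dz\quad(1\le j<J).$$
Thus $\sum_jb_j^2\le\frac43Q$ and $\sum_jq_j^2\le Q$. By Cauchy–Schwarz, $\sum_j(b_j^2+b_jq_j)\le\frac52Q$.

A request $i$ that finishes in pass $j$ satisfies
$$L_i\le\sum_{h=0}^jW_h+\sum_{h=1}^jx_h+o_i\le\sum_{h=0}^jW_h+3o_i.$$
Lemmas 2 and 1 now give
$$\mathrm{TEL}\le\sum_jN(x_j)W_j+3\sum_io_i\le\frac{5gQ}M+3\sum_io_i\le(20g+3)\,\mathrm{OPT}.$$
Finally, $20g+3\le63\,\Gamma_k$. ∎

*Proof of Lemma 3.* In any step, at most $M/(s+y/2)\le2M/(s+y)$ attempts have age greater than $y/2$. Apply this bound to the given step, and again $\lfloor y/2\rfloor$ steps later. An attempt that has age at most $y/2$ in the given step and goes on to reach age $y$ is still running in the later step, with age in $(y/2,y]$. ∎

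*Proof of Lemma 4.* Write $\Lambda=\Lambda(x,y)$. Monotonicity is clear, and (a) follows from $s+x\ge\sqrt{A(x)}$. Comparison with an integral gives
$$\frac{\Lambda-1}2\le\sum_{z=x+1}^y\frac1{s+z}\le\Lambda-1.$$
Since $A(z)-A(z-1)\le2(s+z)$, the sum in (b) is at most $2+4(\Lambda-1)/\Lambda\le6$. Since $s+y\ge\sqrt{A(y)}$, the left side of (c) is at least
$$\sqrt{A(y)}\Big(1+\frac{\Lambda-1}{2\sqrt\Lambda}\Big)\ge\tfrac12\sqrt{A(y)\Lambda}=\tfrac12\Phi(x,y)\sqrt{A(x)}.\qquad∎$$

*Proof of Theorem 4.* Since $2^d\ge r$, the last cap of request $i$ is at least $u_i$. So the request is cancelled at most $k$ times.

Put $x_h=2^{h-d-1}$ and $y_h=\min\{2^h,M-s\}$. A request that takes part in round $h$ has length at least $x_h$. For its first round this follows from the choice of that round, and for a later round it follows from its preceding cancellation. Hence every request that is unfinished at the start of round $h$ has length at least $x_h$, and there are at most $N(x_h)$ of them.

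For each nonempty round $h$, apply Lemma 2 to its set $P_h$ of participants, with $x=x_h$ and $y=y_h$. Since $y_h/x_h\le2^{d+1}\le4r$, we have $\Phi(x_h,y_h)\le\psi(4r)$.

The inequality $A(x_h)\ge2A(x_h/2)$ gives $b_h^2\le2\int_{x_h/2}^{x_h}(s+2z)N(z)^2dz$. So $\sum_hb_h^2\le2Q$.

The rounds of one request are $d$ apart, so each $z$ lies in $(x_h,y_h]$ for at most two of them. Therefore $\sum_{h:\,x_h<z\le y_h}N_{P_h}(z)\le2N(z)$. Together with $N_{P_h}\le N$, this gives $\sum_hq_h^2\le2Q$.

If request $i$ finishes in round $h$, the caps of all earlier rounds sum to at most $2^h\le4r\,o_i$. Consequently,
$$\mathrm{TEL}\le\sum_hN(x_h)W_h+(4r+1)\sum_io_i\le\frac{8\psi(4r)Q}M+(4r+1)\sum_io_i.$$
By Lemma 1, the ratio is at most $32\psi(4r)+4r+1=O(\psi(r))$. ∎

## EC.3. Supplementary Materials for Section 5

*Proof of Theorem 5.* All $o(\cdot)$ terms refer to $n\to\infty$ with the other parameters fixed, and they are uniform in $\mathbf o$. Note that $v\le\min\{k+1,d\}$ and $Q\ge n^2$. For every outcome of the random choices, the schedule ends within $Kn/M+o(n)$ steps, where $K=(8kd+2)A(u)$.

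**The sample.** Let $\mu_h=\frac1n\sum_iA(\min\{o_i,x_h\})$. All summands lie in $[1,A(u)]$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\mu_h/2\le\hat\mu_h\le2\mu_h$ for all $h\le kd$. The other samples contribute $o(n^2)$ to the expected latency, so we condition on a sample with this property.

Round $h$ then lasts at most $16n\mu_h/(vM)+u+1$ steps. The sampling phase and the additive terms $u+1$ contribute $o(n^2)$ in total.

**Deferred requests.** Fix a step of round $h$. Let $X_i$ be the memory that request $i$ would occupy in that step if it started at its drawn time, regardless of its status, and ran for $\min\{o_i,\lfloor x_h\rfloor\}$ steps. Put $X_i=0$ if $i$ is not assigned to round $h$. These variables are independent, lie in $[0,s+u]$ and dominate the actual demands. Moreover,
$$\sum_i\mathbb E[X_i]\le\frac{n\mu_h}{vD_h}\le\frac M4,\qquad \sum_i\mathrm{Var}(X_i)\le\frac{(s+u)M}4.$$

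Assume $M\ge2(s+u)$, and condition on the draws of one request $i$. It can be deferred only if $\sum_{j\ne i}X_j>M/2$ in one of at most $ku$ specified steps. By Chebyshev's inequality, this has probability at most $\delta=4ku(s+u)/M$. Choose $M_0\ge2(s+u)$ so that $\delta K\le1$ for all $M\ge M_0$. The expected total latency of the deferred requests is then at most $Q/M+o(n^2)$.

**Time spent in the rounds.** The *class* of request $i$ is the least $a\ge0$ with $o_i\le x_a$. Let $n_a$ be the number of requests of class $a$, and put $\phi_a=2^an_a$, with $\phi_a=0$ for $a<0$. A request of class $a$ has $A(o_i)\ge4^{a-1}A(\ell)$. Hence
$$A(\ell)\sum_a\phi_a^2\le4Q.\tag{10}$$

Consider a request of class $a$ that is never deferred and is unfinished at the start of round $h$. Exactly one $h'\in\{h-d,\dots,h-1\}$ is congruent to $-\theta_i$ modulo $d$. Either $h'\le0$, or the request was cancelled in round $h'$ for exceeding the cap. In both cases $h'\le a$.

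Distinct values of $\theta_i$ give distinct values of $h'$. So this situation has probability at most $\max\{a-h+d+1,0\}/v$. Let $U_h$ be the expected number of never-deferred requests that are unfinished at the start of round $h$. Then
$$U_h\le\frac{2^{d-h}}v\sum_{j\ge0}(j+1)2^{-j}\phi_{h-d+j}.$$
We also have
$$n\mu_h\le A(\ell)\sum_an_a4^{\min\{a,h\}}=A(\ell)\,2^h\sum_{j\in\mathbb Z}2^{-|j|}\phi_{h+j}.$$

The coefficients in the two sums over $j$ total $4$ and $3$. By Cauchy–Schwarz, the inner product of any two shifts of $\phi$ is at most $\sum_a\phi_a^2$. Using (10) and $2^d\le16\gamma$, we obtain
$$\sum_hU_h\frac{16n\mu_h}{vM}\le\frac{16\cdot12\cdot4\cdot2^d}{v^2}\cdot\frac QM\le12288\,\Delta_k\frac QM.$$

**The first pass of Step 4.** Every request in this pass has length at least $x_{h_0}$, where $h_0=kd-v+1$. If the pass is nonempty, then $x_{h_0}\le u$. Since $2^d\ge8\gamma$ and $v\le k+1$,
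$$\Phi(x_{h_0},u)\le2^{-h_0}\Phi(\ell,u)\le\frac{2^k\gamma^{k+1}}{(8\gamma)^k}=\frac\gamma{4^k}\le\frac\gamma{(k+1)^2}\le\Delta_k.$$
By Lemma 2, these requests spend at most $\frac52\Delta_kQ/M+nu$ steps in this pass in total.

Adding the contributions and using $\Delta_k\ge1/2$ gives $\mathbb E[\mathrm{TEL}]\le12293\,\Delta_kQ/M+o(n^2)$. Since $\mathrm{OPT}\ge Q/(4M)\ge n^2/(4M)$, the theorem follows. ∎

*Proof of Lemma 5.* Put $H=k+\lceil(k+1)/w\rceil$. Then $k+1\le H\le(k+1)(1+1/w)\le2(k+1)$, so $(H-k)/H\ge1/(2w)$. We also have
$$\gamma^{(k+1)/H}\ge\gamma/e.\tag{11}$$
Indeed, if $w=k+1$ then $H=k+1$. Otherwise $w=1+\ln\gamma$ and $(k+1)/H\ge1-1/w$.

By continuity, there is $x\in[\ell,u)$ with $\rho(\ell,x)=\Phi(x,u)^{H-1}$. Put $\beta=\Phi(x,u)$. Then
$$\beta^H=\rho(\ell,u)\sqrt{\Lambda(x,u)},$$
and (1) gives $\ln\rho(\ell,u)\le H\ln\beta\le\frac{3H}2\ln\rho(x,u)$.

As a function of $\ln A(z)$, the quantity $\ln(s+z)$ is convex, because its derivative $z/(s+2z)$ is nondecreasing. Comparing the slopes of two chords,
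$$\frac{\Lambda(x,u)-1}{\ln\rho(x,u)}\ge\frac{\Lambda(\ell,u)-1}{\ln\rho(\ell,u)}.$$
Therefore $\Lambda(x,u)\ge\frac2{3H}\Lambda(\ell,u)\ge2^{-H}\Lambda(\ell,u)$. It follows that $\beta^H\ge2^{-H/2}\gamma^{k+1}$, and (11) gives $\beta\ge\gamma/(e\sqrt2)\ge\gamma/4\ge4$.

For $0\le h\le H-1$, let $z_h$ solve $\rho(\ell,z_h)=\beta^h$, so that $z_0=\ell$ and $z_{H-1}=x$. Put $T_h=\lfloor z_h\rfloor$. Rounding reduces $A$ by a factor of at most $4$, so $\sqrt{A(T_{h+1})/A(T_h)}\ge\beta/2\ge2$. In particular, the $T_h$ are strictly increasing. Finally, $T_{H-1}\le x<u$ gives $\Phi(T_{H-1},u)\ge\beta$. ∎
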